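# Constant-Gain Relay and Unit-Vector Controllers Stabilize the Same Polytopes in the Plane but Are Incomparable in Every Higher Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare variable structure control (VSC) and unit vector control (UVC), each with one constant gain, for the system $\dot\sigma=Bu$, where $B$ is a constant unknown element of a polytope. Stability is required of all Filippov solutions. The design conditions recently given for these laws as linear matrix inequalities (LMIs) certify only polytopes that both laws can stabilize. We prove that in state dimension $n=2$ the two laws stabilize exactly the same polytopes. For square $2\times2$ matrices, these are the polytopes with no singular element. For every $n\ge3$, each law stabilizes a polytope for which the other has no stabilizing gain, and some polytope of nonsingular matrices is stabilized by neither. For all sufficiently large $n$, the UVC succeeds on a polytope where the relay fails for every choice of $n$ independent switching hyperplanes.

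## 1. Introduction

The scalar sign function has two standard multivariable versions in sliding mode control: the componentwise relay $\operatorname{sgn}(\sigma)$ and the unit vector $\sigma/\|\sigma\|$ [1]. For a fixed matrix, their stability criteria differ. The system $\dot\sigma=A\sigma/\|\sigma\|$ is stable exactly when $A$ is Hurwitz [2]. For $\dot\sigma=A\operatorname{sgn}(\sigma)$, Hsu, Kaszkurewicz and Bhaya [3] gave an exact test for $n=2$ and showed that diagonal stability suffices for every $n$.

These facts do not settle which law tolerates more uncertainty, because the designer may choose a different gain for each. That comparison requires obstructions valid for all gains. Making a family of matrices Hurwitz by right multiplication is also the subject of robust integral control [4,5] and of the unmixing problem [6], but those works do not compare it with relay stabilization.

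The closest work is that of Coutinho, Bessa, Rodrigues and Oliveira [7], who design both controllers for the same polytope $\operatorname{co}\{B_i\}$. Geromel, Hsu and Nunes [8] extend these designs to disturbances and control bounds. All four design conditions in [7,8] imply, through their leading blocks, that

$$B_iZ+Z^\top B_i^\top<0\quad\text{for some }Z\text{ and all }i.\tag{1}$$

Under (1), the gain $K=Z$ works for both laws (Lemmas 1 and 2 below). Hence these LMIs cannot exhibit a polytope on which one law succeeds and the other must fail. To our knowledge, the existence of such polytopes has not been studied.

**Contributions:** For constant gains and a constant unknown input matrix, we prove the following.

- For $n=2$, one necessary and sufficient condition solves both design problems.
- For every $n\ge3$, some polytope is stabilized by a VSC and by no UVC. No smooth static feedback stabilizes it exponentially, even locally.
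- For every $n\ge3$, some polytope is stabilized by a UVC and by no VSC. For large $n$, redesigning the $n$ switching hyperplanes need not help.
- For every $n\ge3$, some polytope of nonsingular matrices defeats both laws.

**Organization:** Section 2 states the problem and solves the planar case. Sections 3 and 4 prove the two separations. Section 5 gives examples, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $e_k$ is the $k$th coordinate vector. We write $\operatorname{co}$ for the convex hull, $\Lambda$ for the unit simplex, and $\operatorname{adj}$ for the adjugate. For $v\in\mathbb R^3$, $[v]$ is the matrix of $x\mapsto v\times x$. Row $k$ of $A$ is *dominant* if its margin $a_{kk}-\sum_{l\ne k}|a_{kl}|$ is positive.

## 2. Robust Design in the Plane

Consider the system

$$\dot\sigma=Bu,\qquad B\in\mathcal B=\operatorname{co}\{B_1,\dots,B_N\}\subset\mathbb R^{n\times m},\tag{2}$$

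with $B$ constant and unknown, and the laws

$$u=K\operatorname{sgn}(\sigma)\quad\text{(VSC)},\qquad u=K\sigma/\|\sigma\|\quad\text{(UVC)}.$$

Solutions are those of Filippov [9]. For the VSC they satisfy $\dot\sigma\in BK\operatorname{Sgn}(\sigma)$, where $\operatorname{Sgn}$ acts componentwise and $\operatorname{Sgn}(0)=[-1,1]$.

**Definition 1.** A closed loop is *finite-time stable* if there is $t_0>0$ such that every solution vanishes for $t\ge t_0\|\sigma(0)\|$. The polytope is *VSC-stabilizable* (respectively *UVC-stabilizable*) if one gain $K$ makes the corresponding loop finite-time stable for all $B\in\mathcal B$. A matrix $A$ is *relay stable* if $\dot\sigma=-A\operatorname{sgn}(\sigma)$ is finite-time stable.

**Problem 1.** For each $n$, determine whether either kind of stabilizability implies the other.

**Remark 1.** Velocities are bounded, so finite-time stability includes Lyapunov stability. Each failure of a VSC or UVC proved below comes with a solution that does not tend to zero. The answers are therefore the same for global asymptotic stability.

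### 2.1 Stability tests for a fixed gain

The first lemma is known [2].

**Lemma 1.** *The UVC loop is finite-time stable if and only if $BK$ is Hurwitz.*

*Proof.* Away from zero, solutions are time changes of $e^{sBK}\sigma(0)$. If $BK$ is Hurwitz, the norm $\int_0^\infty\|e^{sBK}\sigma\|\,ds$ decreases at unit rate while $\sigma\neq0$. Otherwise some orbit stays bounded away from zero. ∎

**Definition 2.** A vector $q$ is *admissible* for $A$ if $\|q\|_\infty=1$ and $(Aq)_k=0$ whenever $|q_k|<1$.

In the next lemma, (a) uses the Lyapunov argument of [3,7], (b) is the sufficient half of the planar test in [3], and (c) is the hierarchy-of-controls argument of [1].

**Lemma 2.** *The matrix $A$ is relay stable in each of the following cases.*

*(a) There is a diagonal $P>0$ with $q^\top PAq>0$ for all admissible $q$.*

*(b) $A=\begin{bmatrix}a&b\\c&d\end{bmatrix}$, $\det A>0$, and either $a,d>0$ or $a|c|+d|b|>0$.*

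*(c) Some row $k$ is dominant and the Schur complement of $a_{kk}$ is relay stable.*

*Proof.* (a) Write $\dot\sigma=-Aq$ with $q\in\operatorname{Sgn}(\sigma)$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Thus, for almost every $t$ with $\sigma(t)\ne0$, the vector $q$ is admissible and $V=\sum_k P_{kk}|\sigma_k|$ satisfies $\dot V=-q^\top PAq$. The admissible set is compact, so this derivative is bounded above by a negative constant.

(b) If $a,d>0$, the symmetric part of $PA$ is positive definite for $P=\operatorname{diag}(|c|,|b|)$ when $bc\ne0$. When $bc=0$, it suffices to give a small weight to the row containing a nonzero off-diagonal entry, if there is one.

In the remaining case we may assume $a>0\ge d$, so $bc<0$. With $P=\operatorname{diag}(|c|,|b|)$,
$$q^\top PAq=a|c|q_1^2+d|b|q_2^2.$$
This is positive if $|q_1|=1$. Otherwise admissibility gives $|q_2|=1$ and $q_1=-bq_2/a$, and the value is $|b|\det A/a>0$.

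(c) The function $|\sigma_k|$ decreases at a rate bounded away from zero while it is nonzero. Once it vanishes, it stays zero and $(Aq)_k=0$ almost everywhere. Eliminating $q_k$ leaves the relay inclusion of the Schur complement. ∎

### 2.2 An exact design condition

**Theorem 1.** *Let $n=2$. The following are equivalent:*

1. *$\mathcal B$ is VSC-stabilizable;*
2. *$\mathcal B$ is UVC-stabilizable;*
3. *some $K_0\in\mathbb R^{m\times2}$ makes $BK_0$ nonsingular for all $B\in\mathcal B$.*

*Under condition 3, each gain can be taken as $K_0$ times an orthogonal matrix. For $m=2$, condition 3 says that $\mathcal B$ has no singular element.*

*Proof.* If $BK$ is singular, Lemma 1 excludes the UVC. A null vector with $q_j=\|q\|_\infty=1$ makes $e_j$ an equilibrium of the VSC. Thus condition 3 is necessary for both.

Assume condition 3. Changing the sign of a column of $K_0$ if needed, we have $\det(BK_0)>0$ on $\mathcal B$. Write
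$$BK_0=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad z_1=a+\mathrm ib,\qquad z_2=d-\mathrm ic.$$
The determinant is $\operatorname{Re}(z_1\bar z_2)$ and the trace is $\operatorname{Re}(z_1+z_2)$. Hence $z_1$, $z_2$ and $z_1+z_2$ range over compact convex sets that miss zero. Replacing $K_0$ by $K_0R$, with $R$ a rotation, multiplies $z_1$ and $z_2$ by a common unit complex number of our choice.

For the UVC, choose $R$ so that $\operatorname{Re}(z_1+z_2)>0$ on $\mathcal B$. Then $-BK_0R$ is Hurwitz.

For the VSC, each $z_k$ has a continuous argument $\theta_k$ whose range has length less than $\pi$. Since the determinant is positive and $\mathcal B$ is connected, the branches can be chosen with $|\theta_1-\theta_2|<\pi/2$. The range of $\theta_1+\theta_2$ has length less than $2\pi$, so a rotation $R$ moves it into $(-\pi,\pi)$. Then $|\theta_1|+|\theta_2|<\pi$, and the entries of $BK_0R$ satisfy
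$$a|c|+d|b|=|z_1z_2|\sin(|\theta_1|+|\theta_2|).$$
This is positive unless $\theta_1=\theta_2=0$, in which case $a,d>0$. Lemma 2(b) applies with $K=-K_0R$. ∎

## 3. Polytopes Stabilized Only by Variable Structure Control

Our obstruction to the UVC is the condition

$$0\in\operatorname{co}\{B_1^{-1},\dots,B_N^{-1}\}.\tag{3}$$

If every $B_iK$ were Hurwitz, every trace $\operatorname{tr}(K^{-1}B_i^{-1})$ would be negative, contradicting (3). The work lies in showing that (3) is compatible with nonsingularity of the whole polytope, and even with relay stability.

**Theorem 2.** *For every $n\ge3$, there is a VSC-stabilizable polytope in $\mathbb R^{n\times n}$ that satisfies (3) and is therefore not UVC-stabilizable. For $n=3$, six vertices suffice.*

### 3.1 The construction for $n=3$

**Lemma 3.** *There are $v_1,\dots,v_6\in\mathbb R^3$, any three independent, and symmetric matrices $T_1,\dots,T_6$ such that $\sum v_i=0$, $\sum T_i=0$, and*
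$$F_{ij}(a,b):=(av_i+bv_j)^\top(aT_i+bT_j)(av_i+bv_j)>0$$
*for all $i\ne j$ and all $a,b\ge0$ with $a+b>0$.*

*Proof.* Identify $\mathbb R^3$ with the pairs $(w,y)\in\mathbb C\times\mathbb R$, and let $\zeta=e^{2\pi\mathrm i/3}$. For $j=1,2,3$, define vectors and quadratic forms by
$$\begin{aligned}
v_j&=(3\zeta^j,1),& T_j(w,y)&=2y\operatorname{Re}(\bar w\zeta^j)+\operatorname{Re}(w^2\zeta^j),\\
v_{3+j}&=(2\zeta^j,-1),& T_{3+j}(w,y)&=-12y\operatorname{Re}(\bar w\zeta^j).
\end{aligned}$$
Both sums vanish, and each group of three vectors is independent. For $\{j,k,l\}=\{1,2,3\}$, two vectors $(p\zeta^k,s)$ and $(p\zeta^l,s)$ of one group are annihilated by the functional $2\operatorname{Re}(w\bar\zeta^j)+psy$. On the other group, of radius $r$, this functional equals $2r-p$ or $-r-p$. Neither is zero, so every triple is independent.

For distinct $i,j\le3$, expansion gives
$$\begin{aligned}
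F_{ij}&=\tfrac32(a+b)(10a^2-19ab+10b^2),\\
F_{3+i,3+j}&=24(a^3+b^3),\\
F_{i,3+i}&=(3a+2b)(5a^2-12ab+12b^2),\\
F_{i,3+j}&=15a(a-b)^2+b(34a^2-57ab+24b^2).
\end{aligned}$$
The three quadratic trinomials have discriminants $-39$, $-96$ and $-15$. Hence all four expressions are positive. ∎

*Proof of Theorem 2 for $n=3$.* Throughout, $\varepsilon>0$ is small and all estimates are uniform in $\alpha\in\Lambda$.

**Step 1: coordinates.** The properties in Lemma 3 are preserved by renumbering and by $(v_i,T_i)\mapsto(Gv_i,G^{-\top}T_iG^{-1})$ for nonsingular $G$. We may therefore arrange that

- (i) $|v_{i1}|>|v_{i2}|$ for $i\le3$, and $|v_{i1}|<|v_{i2}|$ for $i\ge4$;
- (ii) no entry of $h_{ij}=v_i\times v_j$ vanishes for $i\neq j$;
- (iii) $(|v_{i1}|-|v_{i2}|)^2>|v_{i3}|(|v_{i1}|+|v_{i2}|)$ for all $i$.

Indeed, choose the third axis so that the six vectors, projected along it, span distinct lines. Choose the first two coordinates so that the diagonals $x_1=\pm x_2$ separate three of these lines from the others. A small generic perturbation gives (ii), and shrinking the third coordinate gives (iii).

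**Step 2: vertices.** Put $C_i=[v_i]+\varepsilon T_i$ and $\tau_i=v_i^\top T_iv_i>0$. Define
$$\begin{aligned}
d_i&=\det C_i=\varepsilon\tau_i+\varepsilon^3\det T_i>0,\\
B_i&=\operatorname{adj}C_i=v_iv_i^\top-\varepsilon[T_iv_i]+\varepsilon^2\operatorname{adj}T_i.
\end{aligned}$$
Then $\sum d_iB_i^{-1}=\sum C_i=0$, which gives (3).

**Step 3: nonsingularity.** Let $B(\alpha)=\sum\alpha_iB_i$. From
$$aB_i+bB_j=C_i^{-1}(ad_iC_j+bd_jC_i)C_j^{-1}$$
we obtain, coefficient by coefficient,
$$\varepsilon^{-2}\det(aB_i+bB_j)\longrightarrow \frac{F_{ij}(b\tau_j,a\tau_i)}{\tau_i\tau_j}\qquad(\varepsilon\to0).$$
Collecting the monomials that involve at most two variables, write
$$\det B(\alpha)=\varepsilon^2E_\varepsilon(\alpha)+\sum_{i<j<k}c_{ijk}(\varepsilon)\alpha_i\alpha_j\alpha_k.$$
The cubic $E_\varepsilon$ converges to a cubic that is positive on the edges of $\Lambda$, hence uniformly positive on a neighborhood of them. Also $c_{ijk}(\varepsilon)\to\det(v_i,v_j,v_k)^2>0$. So the last sum is nonnegative on $\Lambda$ and bounded away from zero outside that neighborhood. Consequently, for some $c_0>0$,

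$$\det B(\alpha)\ge c_0\varepsilon^2.\tag{4}$$

**Step 4: gain.** Choose $f,g\in\mathbb R^3$ with $f^\top v_i=1$ for $i\le3$ and $g^\top v_i=1$ for $i\ge4$. Set
$$y_3=(g_1,f_2,0)^\top,\qquad y_2=f-y_3,\qquad y_1=g-y_3.$$
The $k$th entry of $y_k$ is zero, so $y_k=e_k\times z_k$ for some $z_k$. The matrix $Y$ with rows $z_k^\top$ satisfies $(Y[v])_{kk}=y_k^\top v$. Take
$$L=I+\sqrt\varepsilon\,Y,\qquad K=-L^{-1},\qquad A=B(\alpha)L^{-1}.$$
We must show that $A$ is relay stable.

We have $\det A>0$ and $A=\sum\alpha_iv_iv_i^\top+O(\sqrt\varepsilon)$. By (iii) and the triangle inequality, the margins of rows 1 and 2 of $A$ have positive sum. Hence one of these rows is dominant.

For any dominant row $k$, the Schur complement of $a_{kk}$ has positive determinant. Its inverse is the principal block of $A^{-1}$ that omits index $k$. The Schur complement is thus a positive multiple of the adjugate of the same block of
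$$M=L\operatorname{adj}B(\alpha).$$

**Step 5: the Schur complement.** Let $\alpha_i$ be a largest weight and $t=1-\alpha_i$. The matrix $H=\sum_{j<l}\alpha_j\alpha_lh_{jl}h_{jl}^\top\ge0$ is $O(t)$. By (ii), its diagonal entries are at least $c_1t$ for some $c_1>0$. The adjugate is a quadratic map, $\operatorname{adj}B_j=d_jC_j$, and $\operatorname{adj}(\sum\alpha_jv_jv_j^\top)=H$. Therefore

$$\operatorname{adj}B(\alpha)=\varepsilon\tau_i[v_i]+H+O(\varepsilon^2+\varepsilon t),\tag{5}$$

$$M=\varepsilon\tau_i[v_i]+\varepsilon^{3/2}\tau_iY[v_i]+H+O(\varepsilon^2+\sqrt\varepsilon\,t).\tag{6}$$

By (6), there is a constant $\gamma$ such that $M$ has positive diagonal whenever $t\ge\gamma\varepsilon^{3/2}$. In that case Lemma 2(b,c) applies.

Now let $t<\gamma\varepsilon^{3/2}$ and $i\le3$. Conditions (i) and (iii) give $|v_{i1}|>|v_{i2}|+|v_{i3}|$, so row 1 is dominant. By (6) and $y_2+y_3=f$, the matrix $\hat M=M/(\varepsilon\tau_i)$ satisfies
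$$|\hat M_{23}|,\,|\hat M_{32}|=|v_{i1}|+O(\sqrt\varepsilon),\qquad \hat M_{22},\,\hat M_{33}=O(\sqrt\varepsilon),$$
$$\hat M_{22}+\hat M_{33}\ge\sqrt\varepsilon-O(\varepsilon).$$
It follows that
$$\hat M_{33}|\hat M_{32}|+\hat M_{22}|\hat M_{23}|\ge|v_{i1}|\sqrt\varepsilon-O(\varepsilon)>0,$$
and Lemma 2(b,c) applies again. For $i\ge4$, use row 2 and $y_1+y_3=g$. ∎

### 3.2 The construction for $n\ge4$

In these dimensions, two generic planes through the origin meet only at the origin. This fact replaces Lemma 3.

*Proof of Theorem 2 for $n\ge4$.* Call $U=[u_1\ u_2]\in\mathbb R^{n\times2}$ a *frame* if two of its rows are $(1,1)$ and $(1,-1)$ and all other entries lie in $(-1,1)$. Then $\|U\xi\|_\infty=|\xi_1|+|\xi_2|$. When $\xi_1\xi_2\neq0$, exactly one coordinate of $U\xi$ attains this modulus.

Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Let $\mathcal F$ consist of the matrices $U(\omega J+D)U^\top$, where $U$ is a frame, $\omega\ne0$, and $D$ is symmetric with positive diagonal.

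We claim that zero is interior to $\operatorname{co}\mathcal F$. Otherwise some $L\ne0$ has $\operatorname{tr}(L^\top F)\ge0$ for all $F\in\mathcal F$. Sending the $(1,2)$ entry of $\omega J+D$ to $\pm\infty$ gives $u_1^\top Lu_2=0$ for every frame. Given indices $p,r$, place the two special rows outside $\{p,r\}$. Differentiating in the $p$th entry of $u_1$ and the $r$th entry of $u_2$ gives $L_{pr}=0$. Thus $L=0$, a contradiction.

Choose finitely many $F_i=U_i(\omega_iJ+D_i)U_i^\top$ with zero interior to their convex hull. The ranges of frames with given special rows form an open set of planes. After a small perturbation, the planes $\Pi_i=\operatorname{range}U_i$ therefore intersect pairwise only at zero.

Let $Q_i$ be the orthogonal projector onto $\Pi_i^\perp$, let $U_i^+=(U_i^\top U_i)^{-1}U_i^\top$, and define
$$B_i=Q_i+\varepsilon^2(U_i^+)^\top(\omega_iJ+\varepsilon D_i)^{-1}U_i^+.$$
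Then
$$\varepsilon^2B_i^{-1}=\omega_iU_iJU_i^\top+\varepsilon(U_iD_iU_i^\top+\varepsilon Q_i).$$
The invertible linear map that divides symmetric parts by $\varepsilon$ and fixes skew parts sends these matrices to $F_i+\varepsilon Q_i$. Hence (3) holds for small $\varepsilon$.

Take $K=-I$. Expanding the $2\times2$ inverse gives
$$B_i=Q_i+\varepsilon^2\Omega_i+\varepsilon^3R_i+O(\varepsilon^4).$$
Here $\Omega_i$ is skew and nondegenerate on $\Pi_i$. The quadratic form of $R_i=\omega_i^{-2}(U_i^+)^\top(\operatorname{adj}D_i)U_i^+$ is positive at both columns of $U_i$.

Suppose the hypothesis of Lemma 2(a) with $P=I$ fails along a sequence $\varepsilon\to0$. There are then $A=\sum\alpha_jB_j$ and admissible $q$ with

$$0\ge q^\top Aq=\sum_j\alpha_j\|Q_jq\|^2+\varepsilon^3\sum_j\alpha_jq^\top R_jq+O(\varepsilon^4).\tag{7}$$

Pass to a subsequence with $q\to q_*$. By (7), $q_*$ belongs to some $\Pi_i$, and this plane is unique. Using (7) again, $\alpha_j=O(\varepsilon^3)$ for $j\ne i$, and $q_*^\top R_iq_*\le0$.

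Thus $q_*$ is not a multiple of a column of $U_i$, so exactly one of its coordinates, say the $k$th, has modulus one. Admissibility makes $Aq$ a multiple of $e_k$ for small $\varepsilon$. Choose a nonzero $w\in\Pi_i$ with $w_k=0$. Then

$$0=w^\top Aq=\varepsilon^2w^\top\Omega_iq+O(\varepsilon^3).\tag{8}$$

So $w^\top\Omega_iq_*=0$. This is impossible because $w,q_*$ is a basis of $\Pi_i$. ∎

**Corollary 1.** *For the polytopes of Theorem 2, no static feedback that vanishes at zero and is $C^1$ near zero gives local exponential stability at every vertex. If the relays are replaced by linear saturations, then for any gain and any boundary-layer widths, some vertex is not asymptotically stable.*

*Proof.* Each property would require a matrix $K$, the Jacobian of the feedback at zero, with all $B_iK$ Hurwitz. This contradicts (3). ∎

**Remark 2.** The failure of the UVC need not be marginal. The tests of Lemma 2 used above survive small perturbations, so the same relay gain stabilizes a polytope containing $\mathcal B$ in its interior. Zero is interior to the convex hull of the inverses of its elements. Every nonsingular $K$ then gives some $BK$ an eigenvalue with positive real part.

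**Remark 3.** For $n\ge4$, the Lyapunov function is $\sum|\sigma_k|$, which belongs to the class used in [7,8]. The LMIs miss these polytopes because they impose positivity on all vectors $q$, whereas only the admissible ones matter.

## 4. Polytopes Stabilized Only by Unit Vector Control

We now also consider relays with designed switching hyperplanes:

$$u=K\operatorname{sgn}(S\sigma),\qquad K,S\in\mathbb R^{n\times n},\quad\det S\ne0.\tag{9}$$

In the variable $S\sigma$, this is the VSC for the polytope $S\mathcal B$.

**Theorem 3.**

*(a) For every $n\ge3$, some polytope in $\mathbb R^{n\times n}$ is UVC-stabilizable but not VSC-stabilizable.*

*(b) For every sufficiently large $n$, some UVC-stabilizable polytope in $\mathbb R^{n\times n}$ is stabilized by no law (9).*

### 4.1 Escaping sliding motions

Let $x_j$ be the normalized $j$th column of $S^{-1}$, and put
$$\Gamma_j=\{Kq:\ q_j=\|q\|_\infty\}.$$
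If $K$ is nonsingular, the $2n$ sets $\pm\Gamma_j$ are pointed closed convex cones that cover $\mathbb R^n$.

**Lemma 4.** *The law (9) does not stabilize $\dot\sigma=Bu$ if $K$ is singular, or if $Bv=x_j$ for some $j$ and some $v\in\Gamma_j$.*

*Proof.* In either case there are $j$ and $q$ with $q_j=\|q\|_\infty=1$ and $BKq=cx_j$, where $c\ge0$. Since $q\in\operatorname{Sgn}(Sx_j)$, the curve $(1+ct)x_j$ is a solution. ∎

The next lemma places many relations $Bv=x$ inside one stable polytope. Its constant does not depend on the dimension.

**Lemma 5.** *For each $\rho\in(0,\pi/2]$, there is $\eta\in(0,1/4]$ with the following property. Let $n\ge3$, and let $(w_i,z_i)$ be finitely many pairs of unit vectors in $\mathbb R^n$ such that the lines $\mathbb Rw_i$ make pairwise angles at least $\rho$. Then there is a polytope $\mathcal G$ such that:*

1. *$-B$ is Hurwitz for every $B\in\mathcal G$;*
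2. *if $\|x\|=1$ and, for some $i$,*
$$\|v-w_i\|\le\eta,\qquad|x^\top w_i|\le\eta,\qquad x^\top z_i\ge\tfrac34,\tag{10}$$
*then $Bv=x$ for some $B\in\mathcal G$.*

*Proof.* Let $X_i=\{x\perp w_i:\|x\|\le1,\ x^\top z_i\ge\frac12\}$. For $x\in X_i$, put

$$G_i(x)=I-w_iw_i^\top+xw_i^\top-w_ix^\top.\tag{11}$$

This matrix sends $w_i$ to $x$ and has norm at most 2. It is orthogonally similar to $\begin{bmatrix}0&-r\\r&1\end{bmatrix}\oplus I$, with $r=\|x\|\in[\frac12,1]$. Hence there is an absolute constant $\kappa\ge1$ such that $\|(sI+G_i(x))^{-1}\|\le\kappa$ for $\operatorname{Re}s\ge0$.

Let $\mathcal C$ be the convex hull of the matrices (11). We may assume it is nonempty, since otherwise (10) never holds. Each $G\in\mathcal C$ has the form $\sum\alpha_iG_i(\xi_i)$ with $\alpha\in\Lambda$ and $\xi_i\in X_i$. Set $\delta=\sin^2(\rho/2)/(8\kappa)$. We claim that the least singular value of $sI+G$ is at least $\delta$ for $\operatorname{Re}s\ge0$.

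If some $\alpha_i\ge1-1/(8\kappa)$, then $\|G-G_i(\xi_i)\|\le1/(2\kappa)$, and the claim follows from the resolvent bound. Otherwise, a unit vector $y$ makes an angle less than $\rho/2$ with at most one of the lines, so
$$y^\top Gy=\sum_i\alpha_i\bigl(1-(y^\top w_i)^2\bigr)\ge\delta.$$
This also gives the claim. Therefore $-B$ is Hurwitz whenever $\operatorname{dist}(B,\mathcal C)<\delta$.

Choose a polytope $\mathcal G$ between the closed $\delta/2$-neighborhood and the open $\delta$-neighborhood of the compact convex set $\mathcal C$. Let $\eta=\delta/8$. Under (10), the vector $x'=x-(x^\top w_i)w_i$ lies in $X_i$, and $G=G_i(x')$ satisfies $\|x-Gv\|\le3\eta$. The matrix
$$B=G+(x-Gv)v^\top/\|v\|^2$$
sends $v$ to $x$ and is within $4\eta=\delta/2$ of $G$. ∎

*Proof of Theorem 3(a).* Fix a unit vector $z$ and a plane $E\perp z$. Let the $w_i$ be the vertices of a regular $(2n+1)$-gon on the unit circle of $E$. Apply Lemma 5 with $z_i=z$ and $\rho=\pi/(2n+1)$. Choose a basis of unit vectors $x_1,\dots,x_n$ within $\eta$ of $z$, and put
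$$S=[x_1\ \cdots\ x_n]^{-1},\qquad\mathcal B=S\mathcal G.$$
The UVC gain $-S^{-1}$ stabilizes $\mathcal B$ by Lemma 1.

It remains to exclude the law (9) for $\mathcal G$ with this $S$. By Lemma 4, we may assume $K$ is nonsingular. The cones $\pm\Gamma_j$ cover the unit circle of $E$ by $2n$ arcs. Some $\Gamma_j$ therefore contains an arc of length at least $\pi/n>2\pi/(2n+1)$, and hence contains some $w_i$. Condition (10) holds with $v=w_i$ and $x=x_j$, so Lemma 4 applies. ∎

### 4.2 Freely chosen switching hyperplanes

We use the following standard facts [10,11].

- The unit sphere of $\mathbb R^n$ has a $\frac12$-net with at most $5^n$ points.
- A uniform unit vector lies within angle $\rho$ of a given line with probability at most $\sin^{n-1}\rho$. Its inner product with a given unit vector exceeds $\theta$ in modulus with probability at most $2e^{-n\theta^2/2}$.
- If $y_1,\dots,y_k$ are unit vectors at pairwise distance at least $a$, and $g$ is a standard Gaussian vector, then
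$$\mathbb P\Bigl(\max_l g^\top y_l\le0\Bigr)\le k^{-ca^2}\tag{12}$$
for an absolute $c>0$. This combines Sudakov's inequality, $\mathbb E\max_l g^\top y_l\ge c'a\sqrt{\log k}$, with Gaussian concentration for 1-Lipschitz functions.

*Proof of Theorem 3(b).* Fix $\rho=1/10$ and its constant $\eta$ from Lemma 5. Let $p=\lceil e^{\sqrt n}\rceil$. To each point $z$ of the net, assign a set $W_z$ of $p$ unit vectors so that:

- all the chosen lines, over all $z$, make pairwise angles at least $\rho$;
- distinct $w,w'\in W_z$ satisfy $|w^\top w'|\le\eta^2/8$.

For large $n$, the vectors can be chosen one at a time, because the forbidden part of the sphere has measure at most
$$5^np\,10^{1-n}+2p\,e^{-n\eta^4/128}<1.$$
Apply Lemma 5 to all pairs $(w,z)$ with $w\in W_z$. The UVC gain $-I$ stabilizes the resulting polytope $\mathcal G$.

Suppose a unit vector $y$ has $|y^\top w|\ge\eta/2$ for $k$ elements of one set $W_z$. Their Gram matrix has norm at most $1+k\eta^2/8$, so $k\eta^2/4\le1+k\eta^2/8$. Thus

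$$k\le k_0:=8/\eta^2.\tag{13}$$

Now take any law (9), where again we may assume $K$ is nonsingular. Some $\Gamma_j$ has Gaussian measure at least $1/(2n)$. Choose $z$ in the net with $x_j^\top z\ge3/4$. By (13), at least $p-k_0$ elements $w\in W_z$ have $|x_j^\top w|\le\eta$. We show that one of them is within $\eta$ of $\Gamma_j$.

If not, projection onto $\Gamma_j$ gives, for each such $w$, a unit vector $y_w$ with
$$y_w^\top w>\eta,\qquad y_w^\top v\le0\quad\text{for all }v\in\Gamma_j.$$
If $\|y_w-y_{w'}\|\le\eta/2$, then $y_w^\top w'>\eta/2$. By (13), this happens for at most $k_0$ indices $w'$ for each $w$. We can therefore select at least $(p-k_0)/k_0$ of the $y_w$ at pairwise distance greater than $\eta/2$.

By (12), the Gaussian measure of $\Gamma_j$ is then at most $e^{-c_2\sqrt n}$, with $c_2>0$ independent of $n$, $K$ and $S$. For large $n$ this is less than $1/(2n)$, a contradiction.

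Hence (10) holds for $x=x_j$ and some $v\in\Gamma_j$, and Lemma 4 applies. ∎

### 4.3 Polytopes that defeat both laws

**Corollary 2.** *For every $n\ge3$, some polytope of nonsingular $n\times n$ matrices is neither VSC-stabilizable nor UVC-stabilizable.*

*Proof.* Take the matrices $B_i$ of Section 3. Their symmetric parts are $Q_i+O(\mu)$, where $Q_i\ge0$ has a two-dimensional kernel $\Pi_i$. Here $\mu=\varepsilon^2$ and $Q_i=v_iv_i^\top$ for $n=3$, while $\mu=\varepsilon^3$ for $n\ge4$. Rotate the configuration $(z,w_l)$ of Theorem 3(a) so that no $w_l$ lies in any $\Pi_i$. Let $G_l=G_l(z)$ as in (11).

We claim that every matrix in $\operatorname{co}\{B_i,G_l\}$ is nonsingular for small $\varepsilon$. Otherwise, along a sequence $\varepsilon\to0$, convex combinations $A=\sum\alpha_iB_i+\sum\beta_lG_l$ have unit null vectors $q\to q_*$. Then
$$\sum_i\alpha_iq^\top Q_iq+\sum_l\beta_l\bigl(1-(w_l^\top q)^2\bigr)=O(\mu).$$
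If $q_*=\pm w_l$, then $\beta_l\to1$ and $G_lw_l=0$, whereas $G_lw_l=z$. So $q_*$ is none of the $\pm w_l$, and all $\beta_l$ are $O(\mu)$.

For $n\ge4$, $q_*$ lies in one $\Pi_i$ and all other weights are $O(\varepsilon^3)$. Equation (8) then holds for every $w\in\Pi_i$, contradicting the nondegeneracy of $\Omega_i$. For $n=3$, expand the determinant to first order in $\beta$. Using (4), (5) and $\operatorname{tr}(HG_l)\ge0$, we get $\det A\ge c_0\varepsilon^2-O(\varepsilon^3)>0$. This proves the claim.

Let $\mathcal H$ be a polytope of nonsingular matrices containing this hull in its interior. For a basis of unit vectors $x_j$ close to $z$, it contains $G_l+(x_j-z)w_l^\top$, which sends $w_l$ to $x_j$. With $S=[x_1\ \cdots\ x_n]^{-1}$, the arc argument of Theorem 3(a) shows that $S\mathcal H$ is not VSC-stabilizable. It is not UVC-stabilizable because its elements $SB_i$ satisfy (3). ∎

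## 5. Examples

### 5.1 Example 1: a planar polytope beyond the LMIs

Let
$$B_{1,2}=\begin{bmatrix}9&\pm8\\0&1\end{bmatrix},\qquad B_{3,4}=\begin{bmatrix}1&0\\\pm8&9\end{bmatrix}.$$
Both rows are dominant throughout the hull, so Theorem 1 applies. In fact $K=-I$ works for both laws.

The vertex set is invariant under conjugation by signed permutation matrices. If (1) had a solution, averaging over this group would give one proportional to $I$. This is impossible because $B_1+B_1^\top$ is indefinite. Hence none of the design LMIs of [7,8] is feasible.

### 5.2 Example 2: a third-order polytope with no relay gain

Let $w_l=(\cos\frac{2\pi l}7,\sin\frac{2\pi l}7,0)^\top$ for $l=1,\dots,7$. Put $x_1=e_3+he_1$, $x_2=e_3+he_2$, $x_3=e_3$, and $S=[x_1\ x_2\ x_3]^{-1}$. Consider the hull of the 21 matrices
$$B_{lj}=S\bigl(I-w_lw_l^\top+x_jw_l^\top-w_le_3^\top\bigr).$$
For small $h>0$, the proof of Lemma 5 shows that the UVC gain $-S^{-1}$ stabilizes it.

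On the other hand, $B_{lj}w_l=e_j$. By the arc argument, every nonsingular relay gain admits, for one of these matrices, a sliding solution that escapes along a coordinate axis. Singular gains produce nonzero equilibria.

## 6. Conclusion

For constant gains and constant polytopic input uncertainty, the choice between VSC and UVC does not affect stabilizability in the plane. From dimension three on, that choice can decide whether a robust gain exists, in either direction.

Two questions remain open. Theorem 3(b) is proved only for large $n$, and we do not know the least dimension in which it holds. Also, the escaping motions of Section 4 are Filippov solutions that may be repelling, so the proofs do not exclude relay convergence from almost every initial state.
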